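# Approximate Conic Hulls Without an Angular Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be an $m\times n$ nonnegative matrix whose columns have angular diameter $\phi$. Suppose that $k$ of the columns generate a cone within angle $\varepsilon\phi$ of every column. Van Buskirk, Raichel, and Ruozzi find $O(k/\varepsilon^{2/3})$ columns with error $O(\varepsilon^{1/3})\phi$, provided that $\phi\le\pi/2-\gamma$ for a constant $\gamma>0$. We remove this assumption and bring the error arbitrarily close to $\varepsilon\phi$. For every nonnegative matrix and every $\eta\in(0,1]$, a randomized polynomial time algorithm selects $O(k\log(2k)/\eta^2)$ columns with error $(\varepsilon+\eta)\phi$.

Under standard complexity assumptions, the exponent of $\eta$ is optimal and a power of $\log k$ is necessary. We also locate the angular threshold for such guarantees. For each fixed $\kappa\in(0,1)$, the algorithm tolerates pairwise cosines as low as $-(1-\kappa)/k$, while at $-(1+\kappa)/k$ even an almost polynomial increase in size does not suffice.

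## 1 Introduction

A nonnegative matrix factorization (NMF) $X\approx BC$ is easiest to interpret when the columns of $B$ are data points. Geometrically, one wants a few columns whose conic hull passes close to all the others. Provable methods usually assume that $X$ is separable, or close to a well-conditioned separable matrix [Arora et al., 2016, Gillis and Vavasis, 2014].

Van Buskirk et al. [2017] dispensed with separability and compared their output with the best subset of columns. They project the columns onto a hyperplane and run the greedy convex hull algorithm of Blum et al. [2016]. They also transfer two other algorithms of Blum et al., which have smaller error but output sizes depending on $m$ or $n$. The projection has bounded distortion only when angles stay away from $\pi/2$, so all three results assume a constant gap $\gamma$. Two columns with disjoint supports violate this assumption, and Van Buskirk et al. report that their text datasets contain many such pairs.

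In this work we give, to our knowledge, the first guarantee for this problem that applies to all nonnegative matrices and is independent of $m$ and $n$. We do not project. Instead we use the fact that a unit vector in a cone of nonnegative unit vectors has coefficients of Euclidean norm at most one. Hence, in any direction in which a candidate solution fails, the optimal columns have a large *sum of squared* positive inner products. We use this quantity to drive the reweighting method of Clarkson [1993] and Brönnimann and Goodrich [1995].

The analysis needs a sampling theorem. Nets for halfspaces with a margin [Bourneuf et al., 2025, Alon et al., 2026] handle one margin at a time. Here every optimal column may have margin as small as $\eta/\sqrt k$, so a single such net would have size quadratic in $k$. The bounds of Srebro et al. [2010] for smooth losses handle all margins together, at the cost of the cube of the logarithm of the sample size. We reduce that cost to one factor of $\log k$.

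We then prove lower bounds on the dependence on $\eta$, on $k$, and on the angle. The logarithm deserves a comment. When $\gamma$ is constant and error $O_\gamma(\varepsilon^{1/3})$ is acceptable, the earlier size bound is smaller than ours by a factor $\log k$. We show that, once the error may not depend on $\gamma$, a factor $\log^c k$ is unavoidable for some $c>0$. Whether $c$ can be taken to be $1$ remains open.

## 2 Preliminaries

Let $P\subset\mathbb R^m$ be a set of $n\ge2$ nonzero vectors. Write $\mathsf{unit}(p)=p/\|p\|$, let $\mathsf{Conic}(S)$ be the set of nonnegative combinations of $S$, and let $\phi=\max_{p,q\in P}\mathsf{angle}(p,q)>0$. Scaling a point changes no angle, so our algorithms assume that $P$ consists of unit vectors. Nonnegative data have $\phi\le\pi/2$. We write $z_+=\max\{z,0\}$, and $\log$ is base two.

**Definition 2.1.** For nonempty $S\subseteq P$, the *column error* and *hull error* are
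$$d_{col}(S,P)=\max_{p\in P}\mathsf{angle}(p,\mathsf{Conic}(S)),\qquad d_{hull}(S,P)=\max_{0\ne p\in\mathsf{Conic}(P)}\mathsf{angle}(p,\mathsf{Conic}(S)).$$

The column error measures the quality of $X\approx BC$. It is the objective in the abstract of Van Buskirk et al., and the quantity their proof bounds. Their formal definition uses the hull error, and their Observation C.3 identifies the two. The two are in fact different. For $S=\{e_1,\dots,e_k\}$ and $P=S\cup\{e_i+\tau e_0:i\in[k]\}$, they equal $\arctan\tau$ and $\arctan(\tau\sqrt k)$, and the difference survives a perturbation that makes $\phi<\pi/2$. We work with the column error, and treat the hull error in Corollary 3.6 and Theorem 4.9.

**Observation 2.2.** Call $u$ *polar* to $S$ if $\langle u,s\rangle\le0$ for all $s\in S$. For every nonzero polar $u$,
$$\mathsf{angle}(p,\mathsf{Conic}(S))\ge\langle\mathsf{unit}(u),\mathsf{unit}(p)\rangle.$$
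Conversely, suppose this angle is $\theta>0$, and let $p'$ be the point of $\mathsf{Conic}(S)$ nearest to $p$. Then the *residual direction* $u=\mathsf{unit}(p-p')$ is polar to $S$, and $\mathsf{angle}(u,p)=(\pi/2-\theta)_+$.

## 3 A Simple Reweighting Algorithm

**Problem 3.1.** *Given $P$ and $\varepsilon>0$, find a smallest $S\subseteq P$ with $d_{col}(S,P)\le\varepsilon\phi$.*

Let $k_{opt}=k_{opt}(P,\varepsilon)$ be the optimal size. For a unit vector $u$ and a scale $r>0$, define
$$\ell_u(p)=\min\{1,\langle u,p\rangle_+^2/r^2\}.$$

Like the greedy algorithm, Algorithm 1 looks for the point furthest from the current cone. It uses that point only to decide which columns to favor in the next sample. The target set $Y$ is $P$ except in Corollary 3.6.

---

**Algorithm 1:** Reweighted Conic Hull

**Data:** Points $P$, targets $Y$, integers $k$ and $N$, a scale $r$, and a tolerance $\theta$.

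Set $w(p)=1$ for all $p\in P$, and repeat:

1. Draw $N$ independent points with probabilities proportional to $w$. Call the resulting set $S$.
2. Find $y\in Y$ at the largest angle from $\mathsf{Conic}(S)$. If this angle is at most $\theta$, return $S$.
3. Let $u$ be the residual direction of $y$. If $\sum_p w(p)\ell_u(p)\le\frac1{2k}\sum_p w(p)$, multiply every $w(p)$ by $1+\ell_u(p)$.

---

### 3.1 Sampling at All Margins

Our first result shows that the test in step 3 succeeds often.

**Theorem 3.2.** *Let $\mu$ be a distribution on a finite set of points, all within distance $\zeta>0$ of a $d$-dimensional linear subspace. Let $k\ge1$, $r>0$, and*
$$N\ge 8k\,(24\zeta^2/r^2+d+2)\log(72k).$$
*With probability at least $1/2$, every unit vector $u$ polar to a sample of $N$ independent draws from $\mu$ satisfies $\mathbb E_\mu\,\ell_u\le1/(2k)$.*

The proof is in Appendix A. It approximates $u$ at each scale by an integer combination of sample points, and shows that all the scales share one budget.

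### 3.2 Approximation Guarantees

We first recall the earlier guarantee.

**Theorem 3.3 ([Van Buskirk et al., 2017]).** *If $\phi\le\pi/2-\gamma$ for a constant $\gamma>0$, one can compute in polynomial time $O_\gamma(k_{opt}/\varepsilon^{2/3})$ points with error $O_\gamma(\varepsilon^{1/3})\phi$.*

The original statement gives the error as $(8\varepsilon^{1/3}+\varepsilon)\phi$. Its proof, however, compares the output with the optimum of the projected instance at a smaller accuracy $c(\gamma)\varepsilon$. We therefore let the error constant depend on $\gamma$. Theorem 4.8 with $\varepsilon=10^{-6}$ shows that this is necessary for the column error unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our main result needs no gap.

**Theorem 3.4.** *Let $\phi\le\pi/2$, $\varepsilon>0$, $\eta\in(0,1]$, and $k=k_{opt}(P,\varepsilon)$. A randomized polynomial time algorithm returns, with probability at least $1-1/n$, a set $S\subseteq P$ with $d_{col}(S,P)\le(\varepsilon+\eta)\phi$ and*
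$$|S|=O\!\left(k\log(2k)\cdot\min\left\{\frac1{\eta^2},\ k+\frac{\varepsilon^2}{\eta^2}\right\}\right).\tag{1}$$
*The hidden constant is absolute.*

In particular, $\eta=\delta\varepsilon$ gives error $(1+\delta)\varepsilon\phi$ with $O(k(k+\delta^{-2})\log(2k))$ columns, however small $\varepsilon$ is. The guarantee also extends slightly past right angles.

**Theorem 3.5.** *Suppose we are given $k\ge k_{opt}(P,\varepsilon)$ and $\kappa\in(0,1]$ such that $\langle p,q\rangle\ge-(1-\kappa)/k$ for all $p,q\in P$. If $\eta\in(0,1]$ and $(\varepsilon+\eta)\phi\le\pi/2$, the conclusion of Theorem 3.4 holds with $\eta^2$ replaced by $\kappa\eta^2$ in (1).*

Under the hypothesis of Theorem 3.3 we can also control the hull error, with $\gamma$ entering only the running time.

**Corollary 3.6.** *Fix $\gamma,\delta>0$, let $\phi\le\pi/2-\gamma$, and let $k$ be the least size of a subset with hull error at most $\varepsilon\phi$. For $\eta\in(0,1]$, one can find in randomized polynomial time a set of size (1) with hull error at most $(1+\delta)(\varepsilon+\eta)\phi$.*

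These three statements are proved in Appendix B.

## 4 Hardness of Stronger Guarantees

Let (H) be the assumption that NP has no bounded-error randomized algorithms running in quasi-polynomial time. In this section, "algorithm" means a randomized polynomial time algorithm with success probability at least $9/10$.

A *Label Cover* instance consists of a $D$-regular bipartite graph $(U,V,E)$ with $|U|=|V|=h$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e=(a,b)$ if $\pi_e$ maps the label of $a$ to the label of $b$. The *value* is the largest fraction of edges satisfied by one labeling.

**Theorem 4.1 ([Arora et al., 1998, Raz, 1998]; see [Feige, 1998]).** *For every integer $g\ge2$, a 3-SAT formula of size $\nu$ can be converted in time $\nu^{O(\log g)}$ into an instance with $|\Sigma|=g^{O(1)}$ and $h\ge\nu^{\log g}$. The value is $1$ if the formula is satisfiable, and at most $(128g)^{-2}$ otherwise.*

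Equal sides and the lower bound on $h$ are obtained from the usual biregular instances by cloning vertices and taking disjoint copies, which preserve the value. In the same way we make $h$ and $D$ perfect squares. We also take $g$ to be a square, so that the coordinates below are rational.

Given lists $\Lambda(x)\subseteq\Sigma$ for $x\in U\cup V$, call $e=(a,b)$ *clean* if both lists have size at most $64g$ and $\pi_e(\Lambda(a))\cap\Lambda(b)=\emptyset$.

**Lemma 4.2.** *If the formula is unsatisfiable and $\sum_x|\Lambda(x)|\le16gh$, then at least half of the edges are clean.*

*Proof:* At most $h/4$ vertices have lists longer than $64g$, and they touch at most a quarter of the edges. Label each vertex randomly from its list, or arbitrarily if the list is empty. Every other unclean edge is satisfied with probability at least $(64g)^{-2}$, so these also form at most a quarter of the edges. ∎

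Our first construction encodes consistency of labels by cancellation, as in Arora et al. [1997]. Give each edge $e$ its own block of coordinates, whose length is the least power of four exceeding $|\Sigma|$. In that block, let $\chi_{e,0}$ and $\chi_{e,\sigma}$, $\sigma\in\Sigma$, be distinct rows of the normalized Sylvester–Hadamard matrix, with $\chi_{e,0}$ the constant row. Let $K=33gh+|\Sigma|$ and $k_0=8Kh$, and let $c_1,\dots,c_K$ be new coordinate vectors.

**Definition 4.3.** Fix $1\le M\le\sqrt g$. For $a\in U$, $b\in V$, $\sigma\in\Sigma$, and an *index* $i\in[K]$, set
$$z_{a,\sigma,i}=\frac{c_i}{\sqrt h}+\frac1{\sqrt D}\sum_{e\ni a}(\chi_{e,0}+M\chi_{e,\pi_e(\sigma)}),$$
$$z_{b,\sigma,i}=\frac{c_i}{\sqrt h}+\frac1{\sqrt D}\sum_{e\ni b}(\chi_{e,0}-M\chi_{e,\sigma}),\qquad y_i=c_i+\frac1{\sqrt{hD}}\sum_e\chi_{e,0}.$$
The set $P$ lies in two orthogonal copies of this space. It consists of the *candidates* $(z,0)$ and $(0,z)$, for all vectors $z$ above, and the *targets* $(y_i,y_j)$, for $i,j\in[K]$.

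When $M=1$, all coordinates are nonnegative and $\phi=\pi/2$.

**Lemma 4.4 (Completeness).** *If the formula is satisfiable, some set of at most $k_0$ candidates has column error at most $h^{-1/2}\pi/2$ and contains every target in its conic hull.*

*Proof:* Let $(\sigma_x)$ satisfy every edge. On both sides choose all $z_{x,\sigma_x,i}$ and all $z_{x,\sigma,1}$. These are at most $4Kh+4h|\Sigma|\le k_0$ points. Since $\sum_x z_{x,\sigma_x,i}=2\sqrt h\,y_i$, they generate every target. Every candidate has norm at least $\sqrt2$ and is within distance $\sqrt{2/h}$ of a chosen one. Its angular error is therefore at most $\arcsin(h^{-1/2})\le h^{-1/2}\pi/2$. ∎

**Lemma 4.5 (Soundness).** *If the formula is unsatisfiable and $|S|\le gk_0$, there are a target $p$ and a vector $u$ polar to $S$ with $\langle\mathsf{unit}(u),\mathsf{unit}(p)\rangle>M/(33\sqrt g)$.*

*Proof:* On each side, at least $K/2$ indices occur in at most $16gh$ candidates of $S$. Since $K^2/4>gk_0$, some pair $(i,j)$ of such indices has $p=(y_i,y_j)\notin S$.

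On the first side, put $\Lambda(x)=\{\sigma:(z_{x,\sigma,i},0)\in S\}$. The fraction $f$ of clean edges is at least $1/2$. For unclean $e$ set $u_e=-\chi_{e,0}$. For clean $e=(a,b)$ set
$$u_e=-\frac12\chi_{e,0}-\frac1{2M}\sum_{\sigma\in\pi_e(\Lambda(a))}\chi_{e,\sigma}+\frac1{2M}\sum_{\sigma\in\Lambda(b)}\chi_{e,\sigma}.$$
Let $u'=c_i+(hD)^{-1/2}\sum_e u_e$.

We always have $\langle u_e,\chi_{e,0}\pm M\chi_{e,\sigma}\rangle\le0$. For a candidate of $S$ with index $i$ on this side, each of its $D$ terms gives exactly $-1$. Hence $\langle u',z\rangle\le0$ whenever $(z,0)\in S$. Moreover,
$$\langle u',y_i\rangle=f/2\in[1/4,1/2],\qquad \langle u',y_{i'}\rangle=f/2-1\le-1/2\quad(i'\ne i),$$
and $\|u'\|^2\le2+32g/M^2\le34g/M^2$.

Define $u''$ in the same way from index $j$ on the second side, and let $u=(u',u'')$. This vector has nonpositive inner product with every candidate of $S$ and every target other than $p$. Finally, $\langle u,p\rangle\ge1/2$, $\|p\|=2$, and $\|u\|\le\sqrt{68g}/M$. The claim follows from $4\sqrt{68}<33$. ∎

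**Theorem 4.6.** *Assume (H) and fix $\delta,C>0$. No algorithm achieves column error $(\varepsilon+\eta)\phi$ with $O(k_{opt}\,\eta^{-2+\delta}\log^C n)$ points for all nonnegative $P$ and all $\varepsilon,\eta$. This holds even when $\varepsilon\le\eta^C$.*

*Proof:* Take $M=1$, $g=\nu^2$, $\eta=1/(110\sqrt g)$, and $\varepsilon=h^{-1/2}$. For large $\nu$ we have $\varepsilon\le\min\{\eta,\eta^C\}$, and so $(\varepsilon+\eta)\phi<1/(33\sqrt g)$. Also $\log n=O(\log^2\nu)$. For a satisfiable formula the algorithm therefore returns fewer than $gk_0$ points. For an unsatisfiable formula, Lemma 4.5 and Observation 2.2 force it to return more. ∎

**Theorem 4.7.** *Assume (H) and fix $\varepsilon,\delta,\kappa\in(0,1)$. No algorithm, given $k\ge k_{opt}(P,\varepsilon)$ and a set $P$ with pairwise cosines at least $-(1+\kappa)/k$, achieves column error $\phi/100$ with $k\cdot2^{\log^{1-\delta}k}$ points.*

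*Proof:* Take $g=4^{\lceil\log^{2/\delta}\nu\rceil}$ and $M=\sqrt g$. Let $W=\lceil(k_0+1)/\kappa\rceil$ and $k=W+1+k_0$. In $W+1$ new coordinates, add the points $s_i=(W+1)e_i-\mathbf 1$, $0\le i\le W$. They sum to zero and have pairwise cosine $-1/W\ge-(1+\kappa)/k$.

Replace each candidate $q$ by $s_0+\tau q$, with $\tau>0$ so small that $\|\tau q\|\le\varepsilon$ for all $q$. The new candidates and the targets have pairwise nonnegative inner products. Thus all cosines are at least $-1/W$, and $\pi/2\le\phi\le2\pi/3$.

For a satisfiable formula, choose all the $s_i$ and the candidates of Lemma 4.4. Their cone contains $-s_0$, and hence every target. Every candidate is within angle $\varepsilon$ of $s_0$, so $k_{opt}\le k$. For an unsatisfiable formula, the vector of Lemma 4.5, padded with zeros, shows that any $gk_0$ points have error greater than $1/33>\phi/100$.

Now $k=O(k_0)$ and $\log k=O(\log g\log\nu)$, so $\log^{1-\delta}k=o(\log g)$. Checking the size and column error of the output thus decides the formula in quasi-polynomial time. ∎

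The remaining two results use different reductions, given in Appendix C.

**Theorem 4.8.** *Fix $\varepsilon\in(0,1)$ and consider nonnegative inputs with $\phi\le\pi/2-\varepsilon^2/6$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm achieves column error $\phi/10$ with $O(k_{opt})$ points. Under (H), the same holds for $O(k_{opt}\log^c(2k_{opt}))$ points, where $c>0$ is absolute.*

**Theorem 4.9.** *Fix $\varepsilon,C>0$, and let $k$ be the least size of a subset with hull error at most $\varepsilon\phi$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm that is given only a nonnegative $P$ achieves hull error $\phi/3$ with $O(k^C)$ points.*

The gap can therefore be removed for the column error, but not for the hull error.

## A Proof of Theorem 3.2

At a single scale, the next lemma is the perceptron argument [Novikoff, 1962]. The idea of telescoping a penalized minimum across scales is adapted from the interpolation method of van Handel [2018].

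**Lemma A.1.** *Let $u,x_1,\dots,x_t$ have norm at most one, and let $\rho_1,\rho_2,\dots$ be positive with $\rho_{i+1}=\rho_i/2$. For $\beta\in\mathbb Z^t$ write $x(\beta)=\sum_j\beta_jx_j$. There are $\beta^{(1)},\beta^{(2)},\ldots\in\mathbb Z^t$ such that*
$$|\langle u-\rho_i\,x(\beta^{(i)}),x_j\rangle|\le\rho_i\quad\text{for all }i,j,\qquad \sum_i\rho_i^2\|\beta^{(i)}\|_1\le2.$$

*Proof:* Let $\beta^{(i)}$ attain
$$E_i=\min_{\beta\in\mathbb Z^t}\Big(\|u-\rho_i\,x(\beta)\|^2+\rho_i^2\|\beta\|_1\Big),$$
and put $w=u-\rho_i\,x(\beta^{(i)})$. Changing coordinate $j$ by $\pm1$ changes the objective by at most $\mp2\rho_i\langle w,x_j\rangle+2\rho_i^2$. Minimality gives $|\langle w,x_j\rangle|\le\rho_i$.

At scale $\rho_{i+1}$, the vector $2\beta^{(i)}$ has the same residual and half the penalty. Hence $E_i-E_{i+1}\ge\rho_i^2\|\beta^{(i)}\|_1/2$. Sum over $i$, using $E_1\le1$ and $E_i\ge0$. ∎

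*Proof of Theorem 3.2:* Dividing the points and $r$ by $\zeta$, we may assume $\zeta=1$. We use double sampling, as in Haussler and Welzl [1987]. Draw a second independent sample of size $N$. Let $\mathcal B$ be the event that some unit $u$ is polar to the first sample while $\ell_u$ sums to more than $N/(4k)$ on the second.

Suppose the first sample violates the theorem, and fix a violating $u$. The sum of $\ell_u$ on the second sample has mean greater than $N/(2k)\ge8$ and variance at most its mean. By Chebyshev's inequality it exceeds $N/(4k)$ with probability at least $1/2$. It thus suffices to show $\Pr[\mathcal B]\le1/4$.

Condition on the combined sample $p_1,\dots,p_{2N}$, so that the second sample is a uniformly random half $H$ of the indices. A fixed index set $A$ lies in $H$ with probability at most $2^{-|A|}$. Write $p_j=a_j+x_j$, with $a_j$ in the given subspace and $\|x_j\|\le1$. For $\beta\in\mathbb Z^{2N}$ and $v\in\mathbb R^m$, let
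$$A(\beta,v)=\{j:\langle v,a_j\rangle+\langle x(\beta),x_j\rangle>1\}.$$

Put $\lambda=1/(72k)$. For fixed $\beta$, these sets are cut by homogeneous halfspaces from the vectors $(a_j,\langle x(\beta),x_j\rangle-1)$, which span at most $d+1$ dimensions. By the Sauer–Shelah lemma their number is at most
$$\sum_{i\le d+1}\binom{2N}{i}\le\lambda^{-d-1}(1+\lambda)^{2N}\le\lambda^{-d-1}2^{3\lambda N}.$$
Also,
$$\sum_{\beta\in\mathbb Z^{2N}}\lambda^{\|\beta\|_1}=\left(\frac{1+\lambda}{1-\lambda}\right)^{2N}\le2^{6\lambda N}.$$
A union bound now shows that, with probability at least $3/4$, every $A(\beta,v)$ contained in $H$ satisfies
$$|A(\beta,v)|\le(\|\beta\|_1+d+1)\log(72k)+9\lambda N+2.\tag{2}$$

Assume (2), and let $u$ be a unit vector polar to the first sample. Apply Lemma A.1 with $\rho_i=r2^{-i-1}$, and set $A_i=A(\beta^{(i)},u/\rho_i)$. Then
$$\{j:\langle u,p_j\rangle>r2^{-i}\}\subseteq A_i\subseteq\{j:\langle u,p_j\rangle>0\}\subseteq H,$$
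and $\sum_i4^{-i}\|\beta^{(i)}\|_1\le8/r^2$. For every real $z$,
$$\min\{1,z_+^2/r^2\}\le\sum_{i\ge1}3\cdot4^{-i}\,\mathbf 1[z>r2^{-i}],$$
since the right side equals $4^{1-i_0}$ when $i_0$ is the first index that contributes. The coefficients $3\cdot4^{-i}$ sum to one, so (2) gives
$$\sum_{j\in H}\ell_u(p_j)\le\sum_i3\cdot4^{-i}|A_i|\le\left(\frac{24}{r^2}+d+1\right)\log(72k)+\frac N{8k}+2\le\frac N{4k}.$$
Thus $\mathcal B$ does not occur. ∎

## B Proofs of the Approximation Guarantees

Assume the hypotheses of Theorem 3.5. Let $O\subseteq P$ be a set of at most $k$ points whose cone is within angle $\varepsilon\phi$ of every target in $Y$. Run Algorithm 1 with
$$\theta=(\varepsilon+\eta)\phi,\qquad r=\sqrt\kappa\,\sin(\eta\phi)\ge\frac2\pi\sqrt\kappa\,\eta\phi.$$

**Lemma B.1.** *Every $u$ computed in step 3 satisfies $\sum_{o\in O}\ell_u(o)\ge1$.*

*Proof:* By Observation 2.2, $\mathsf{angle}(u,y)\le\pi/2-\theta$. Choose a unit vector $x=\sum_{o\in O}\alpha_oo$, with $\alpha\ge0$, within angle $\varepsilon\phi$ of $y$. The triangle inequality on the sphere gives $\langle u,x\rangle\ge\sin(\eta\phi)$. The assumption on inner products gives
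$$1=\|x\|^2\ge\|\alpha\|_2^2-\frac{1-\kappa}{k}\|\alpha\|_1^2\ge\kappa\|\alpha\|_2^2.$$
By Cauchy–Schwarz, $\sum_o\langle u,o\rangle_+^2\ge\kappa\sin^2(\eta\phi)=r^2$. If some $\ell_u(o)$ equals one, we are done. Otherwise no term is truncated, and this inequality is the claim. ∎

**Lemma B.2.** *The weights are updated at most $6k\ln n$ times.*

*Proof:* By Lemma B.1, an update multiplies $\prod_{o\in O}w(o)$ by at least two. It multiplies the total weight by at most $1+1/(2k)$. After $t$ updates,
$$2^{t/k}\le\max_{o\in O}w(o)\le ne^{t/(2k)}.$$
The bound follows from $\ln2-1/2>1/6$. ∎

*Proof of Theorem 3.5:* All of $P$ is within distance $\phi$ of the line spanned by any one of its points. It is also within distance $\varepsilon\phi$ of the span of $O$. Theorem 3.2 therefore applies both with $d=1$, $\zeta=\phi$ and with $d\le k$, $\zeta=\varepsilon\phi$. Let $N$ be the smaller of the two resulting sample sizes. It obeys the claimed bound, and computing it does not require knowing $O$. If $N\ge n$, return $P$.

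Conditioned on the past, each round returns or updates the weights with probability at least $1/2$. By Lemma B.2 and a Chernoff bound, the algorithm returns within $\lceil48k\ln n\rceil$ rounds with probability at least $1-1/n$. Each round solves $|Y|$ nonnegative least squares problems. These are convex quadratic programs, and so take polynomial time. ∎

*Proof of Theorem 3.4:* If $(\varepsilon+\eta)\phi>\pi/2$, any single point suffices. Otherwise the hypotheses above hold with $\kappa=1$ for every $k\ge k_{opt}$. Try $k=1,2,4,\dots$, stopping each trial after $\lceil48k\ln n\rceil$ rounds. Every returned set has the required error. With probability at least $1-1/n$, one is returned for some $k<2k_{opt}$. ∎

*Proof of Corollary 3.6:* Let $s=\lceil1/(\delta\sin^2\gamma)\rceil$. Let $Y$ consist of the at most $n^s$ averages of $s$ points of $P$, with repetition allowed. Since $P\subseteq Y\subseteq\mathsf{Conic}(P)$, the preceding proofs apply with $O$ optimal for the hull error. They give a set $S$ of size (1) whose largest angular error $\theta_0$ on $Y$ is at most $(\varepsilon+\eta)\phi$.

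Let $\theta_1=d_{hull}(S,P)$, so that $\theta_0\le\theta_1\le\pi/2-\gamma$, and assume $\theta_1>0$. Let $x$ attain $\theta_1$, scaled to be a convex combination of $P$. All inner products in $P$ are at least $\sin\gamma$, so $\|x\|^2\ge\sin\gamma$.

Let $u$ be the residual direction of $x$, and let $y$ be the average of $s$ independent draws from the convex combination. As $u$ is polar to $S$, we have $\langle u,y\rangle\le\|y\|\sin\theta_0$. Taking expectations,
$$\|x\|\sin\theta_1=\mathbb E\langle u,y\rangle\le\sin\theta_0\sqrt{\|x\|^2+1/s}.$$
Consequently
$$(\theta_1-\theta_0)\sin\gamma\le\sin\theta_1-\sin\theta_0\le\frac{\theta_0}{2s\sin\gamma},$$
and $\theta_1\le(1+\delta)\theta_0$. ∎

## C Additional Hardness Results

### C.1 Proof of Theorem 4.8

We pass from Label Cover to hypergraph vertex cover, then to covering grid points by axis-parallel lines, and finally to cones.

The first step follows Lund and Yannakakis [1994]. Form a hypergraph $G$ with the $2|\Sigma|$ parts $U\times\{\sigma\}$ and $V\times\{\sigma\}$. For each $e=(a,b)$ and $B\subseteq\Sigma$, create the hyperedge
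$$\{(a,\sigma):\pi_e(\sigma)\in B\}\cup\{(b,\sigma):\sigma\notin B\},$$
and give it a fresh vertex in each part that it misses. Pad all parts to a common size $v$ with isolated vertices.

A satisfying labeling gives a vertex cover of size $2h$. For an unsatisfiable formula, every cover has more than $16gh$ vertices. Indeed, fresh vertices can be exchanged for original ones, after which a cover of size at most $16gh$ defines lists with a clean edge $(a,b)$. The hyperedge for $B=\Lambda(b)$ is then uncovered.

Let $L=\lceil3/\varepsilon^2\rceil$ and $T=2|\Sigma|L$. Take $L$ disjoint copies of $G$, called *blocks*. Let $G'$ be the $T$-partite hypergraph whose edges are unions of one edge from each block. A set covers $G'$ exactly when it covers some block, so $G$ and $G'$ have the same cover number $\tau\ge1$.

Put $\delta=1/(10T(2v^2)^T)$ and $Q=16T/\delta^4$. Label each line of the grid $[Q]^T$ in direction $j$ by an independent uniform vertex of part $j$. *Mark* a grid point if the labels of its $T$ lines form an edge of $G'$. The next proof uses the minimax form of the dense model argument [Gowers, 2010, Reingold et al., 2008].

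**Lemma C.1.** *With probability at least $9/10$, covering all marked points requires at least $\tau Q^{T-1}/(3v)$ axis-parallel lines.*

*Proof:* Identify the lines in direction $j$ with $\Omega_j=[Q]^{[T]\setminus\{j\}}$, under the uniform measure. A *test* on $\Omega_j$ is a function $\pm\prod_{i\ne j}b_i$, where $b_i:\Omega_j\to\{0,1\}$ does not depend on coordinate $i$. There are at most $2^{TQ^{T-2}}$ tests. Their convex hull $\Psi_j$ contains all such products with $[0,1]$-valued factors.

Let $I_{j,x}$ indicate the lines in direction $j$ with label $x$. We claim that, with probability at least $9/10$,
$$\mathbb E[(I_{j,x}-1/v)\psi_+]\le\delta\qquad\text{for all }j,x\text{ and }\psi\in\Psi_j.\tag{3}$$
By random sampling, each $\psi$ is within $\delta/2$ in $L^1$ of an average of $J=4/\delta^2$ tests. For a fixed average, Hoeffding's inequality shows that the left side exceeds $\delta/2$ with probability at most
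$$\exp(-\delta^2Q^{T-1}/2)=\exp(-2JTQ^{T-2}).$$
A union bound over at most $Tv\,2^{JTQ^{T-2}}$ choices proves the claim.

Assume (3) and fix a set of lines covering the marked points. Let $f_{j,x}\le I_{j,x}$ indicate the unchosen lines in direction $j$ with label $x$. For each $\psi\in\Psi_j$,
$$\mathbb E[f_{j,x}\psi]\le\frac{\mathbb E\psi_+}{v}+\delta=\max_{0\le F\le1/v}\mathbb E[F\psi]+\delta.$$
By the minimax theorem and the symmetry of $\Psi_j$, there is one function $F_{j,x}:\Omega_j\to[0,1/v]$ with $|\mathbb E[(f_{j,x}-F_{j,x})\psi]|\le\delta$ for all $\psi\in\Psi_j$.

View these as functions on the grid. For each edge $(x_1,\dots,x_T)$ of $G'$, the product $\prod_jf_{j,x_j}$ vanishes, because every marked point is covered. Replace its factors by $F_{j,x_j}$ one at a time. Once coordinate $j$ is fixed, the product of the other factors belongs to $\Psi_j$, so each replacement changes the mean by at most $\delta$. Hence $\mathbb E\prod_jF_{j,x_j}\le T\delta$.

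For a grid point $A$, let $Z(A)=\{(j,x):F_{j,x}(A)<1/(2v)\}$. If $Z(A)$ does not cover $G'$, some edge has product at least $(2v)^{-T}$ at $A$. By Markov's inequality, this happens for a fraction at most $(2v)^Tv^TT\delta=1/10$ of the grid. Thus $\mathbb E|Z(A)|\ge9\tau/10$. The number of chosen lines, divided by $Q^{T-1}$, is
$$\sum_{j,x}\left(\frac1v-\mathbb Ef_{j,x}\right)\ge\frac{\mathbb E|Z(A)|}{2v}-Tv\delta\ge\frac{9\tau}{20v}-\frac1{10v}\ge\frac\tau{3v}.\qquad∎$$

We now define the point set. Let $b_0,\dots,b_Q$ be the standard basis of $\mathbb R^{Q+1}$. For a grid point $A$, put
$$w_A=\bigotimes_{j=1}^T\frac{b_0+b_{A_j}}{\sqrt2}.$$
For a line $\xi$ in direction $j$, define $w_\xi$ by the same product with factor $j$ replaced by $b_0/\sqrt2$. Multiplying the inner products of the factors gives:

- $\|w_A\|=1$, and $\langle w_A,w_{A'}\rangle\le1/2$ for $A'\ne A$.
- $\|w_\xi\|^2=1/2$, and $\langle w_A,w_\xi\rangle$ equals $1/2$ if $A\in\xi$ and is at most $1/4$ otherwise.
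- $\langle w_\xi,w_{\xi'}\rangle=1/4$ for distinct lines through a common point.

With new coordinate vectors $e_0,\dots,e_L$, let $P$ consist of the points
$$p_\xi=\sqrt L\,e_i+e_0+w_\xi,\qquad p_A=\frac1{\sqrt L}\sum_{i=1}^Le_i+e_0+\frac{w_A}2.$$
Here $\xi$ ranges over all lines, the index $i$ in $p_\xi$ is the block of its direction, and $A$ ranges over marked points. (Replacing each $e_i$, $i\ge1$, by the normalized sum of $L$ new coordinate vectors makes all entries rational.)

These points are nonnegative, with pairwise inner products at least one and squared norms at most $L+2$. Thus $\phi\le\pi/2-1/(L+2)\le\pi/2-\varepsilon^2/6$. Two lines from different blocks show that $\phi\ge\pi/3$. Put $k=21hLQ^{T-1}/v$.

**Lemma C.2 (Completeness).** *For a satisfiable formula, $k_{opt}(P,\varepsilon)\le k$ with probability at least $9/10$.*

*Proof:* Fix a vertex cover of $G$ of size $2h$. In each block, choose one arbitrary line and all lines labeled by this cover. By Markov's inequality, at most $k$ lines are chosen with probability at least $9/10$.

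Every $p_\xi$ has norm at least $\sqrt L$ and is within distance one of a chosen point of its block. Every marked $A$ lies on a chosen line $\xi_i$ in each block $i$. The vectors $w_{\xi_i}-w_A/2$ are pairwise orthogonal and have norm $1/2$. Hence $\frac1L\sum_ip_{\xi_i}$ is at distance $1/(2\sqrt L)$ from $p_A$, whose norm is $3/2$. All angular errors are therefore at most $\arcsin(1/\sqrt L)\le\pi/(2\sqrt L)\le\varepsilon\phi$. ∎

**Lemma C.3 (Soundness).** *For an unsatisfiable formula, with probability at least $9/10$, every $S$ with $d_{col}(S,P)\le\phi/10$ has $|S|>gk/(4L)$.*

*Proof:* Suppose that, for some marked $A$, the set $S$ contains neither $p_A$ nor any $p_\xi$ with $A\in\xi$. Then $u=w_A-e_0/4$ is polar to $S$, and
$$\langle\mathsf{unit}(u),\mathsf{unit}(p_A)\rangle=\frac2{3\sqrt{17}}>\frac\pi{20}\ge\frac\phi{10}.$$
This contradicts Observation 2.2. Replacing each $p_A\in S$ by a line through $A$ therefore gives a cover of the marked points. By Lemma C.1, $|S|\ge16ghQ^{T-1}/(3v)>gk/(4L)$. ∎

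The construction has size $\exp(O(T^2\log v))\le\exp(L^2g^{O(1)}\log\nu)$, with an absolute constant in the exponent of $g$. For constant $g$ it is polynomial, and the gap $g/(4L)$ can be any constant. For $g=\Theta(\log\nu)$ it is quasi-polynomial, and the gap is $\omega(\log^c k)$ for an absolute $c>0$. This proves Theorem 4.8. ∎

### C.2 Proof of Theorem 4.9

We use the collision norm of Dinur and Steurer [2014], together with tuples of vertices in the spirit of Moshkovitz [2014]. Choose constants $g,t$ with $1/(128g)+t^{-1/2}\le\varepsilon$. Replace the alphabet by $R$ disjoint copies of itself, with each $\pi_e$ acting within copies. This preserves the value. We continue to call the alphabet $\Sigma$.

Functions on $U$ and $U^t$ carry the $L^2$ norm of the uniform measure. Functions on $V\times\Sigma$ carry the norm $\|F\|^2=\mathbb E_b\sum_\sigma F(b,\sigma)^2$. For nonnegative $f$ on $U\times\Sigma$, define
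$$\bar f(a)=\sum_\sigma f(a,\sigma),\qquad(\Gamma f)(b,\sigma)=\mathbb E_{e=(a,b)}\sum_{\sigma':\pi_e(\sigma')=\sigma}f(a,\sigma'),$$
where the expectation is over the edges at $b$.

Since $\sum_\sigma\Gamma f(b,\sigma)=\mathbb E_{e=(a,b)}\bar f(a)$, Jensen's inequality and regularity give $\|\Gamma f\|\le\|\bar f\|$. If $\bar f\le1$, then $\|\Gamma f\|^2\le\mathbb E_b\max_\sigma\Gamma f(b,\sigma)$. This is at most the value of the instance, as one sees by labeling $U$ randomly according to $f$ and labeling $V$ by the maximizers.

For nonnegative $\alpha$ on $U^t\times\Sigma^t$, put $\bar\alpha(\mathbf a)=\sum_{\boldsymbol\sigma}\alpha(\mathbf a,\boldsymbol\sigma)$ and
$$f_\alpha(a,\sigma)=\frac1t\sum_{i=1}^t\mathbb E_{\mathbf a}\Big[\sum_{\boldsymbol\sigma:\sigma_i=\sigma}\alpha(\mathbf a,\boldsymbol\sigma)\ \Big|\ a_i=a\Big].$$
Let $P$ consist of the images of the coordinate vectors under the linear map $\alpha\mapsto(\bar\alpha,\Gamma f_\alpha)$, together with the set $O$ of the $h^t$ coordinate vectors of the first component. Then $P$ is nonnegative and $\phi=\pi/2$.

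*Unsatisfiable formulas.* A point of $\mathsf{Conic}(P)$ has the form $(\bar\alpha+\omega,\Gamma f_\alpha)$ with $\alpha,\omega\ge0$. If $\alpha=0$, it lies in $\mathsf{Conic}(O)$. Otherwise scale it so that $\|\bar\alpha\|=1$. Its angle to $\mathsf{Conic}(O)$ is then at most $\|\Gamma f_\alpha\|$.

The functions $\psi_i(a)=\mathbb E[\bar\alpha\mid a_i=a]-\mathbb E\bar\alpha$ represent projections of $\bar\alpha$ onto mutually orthogonal subspaces, so $\sum_i\|\psi_i\|^2\le1$. Since $\bar f_\alpha=\mathbb E\bar\alpha+\frac1t\sum_i\psi_i$ and $\mathbb E\bar\alpha\le1$, we get $\|(\bar f_\alpha-1)_+\|\le t^{-1/2}$. Split $f_\alpha$ into $f_\alpha/\max\{1,\bar f_\alpha\}$ and the remainder. The two bounds on $\Gamma$ give
$$\|\Gamma f_\alpha\|\le\frac1{128g}+t^{-1/2}\le\varepsilon.$$
Hence $k\le h^t$.

*Satisfiable formulas.* Each point of $P$ involves at most $t$ copies of the alphabet. If $|S|<R/t$, some copy is unused by $S$. Let $\alpha$ indicate, for every tuple, its labels under a satisfying labeling in that copy. Then $\|\bar\alpha\|=\|\Gamma f_\alpha\|=1$, and $(0,\Gamma f_\alpha)$ is orthogonal to $S$. Observation 2.2 gives $d_{hull}(S,P)\ge1/\sqrt2>\phi/3$.

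Take $R=t\lceil h^{t(C+1)}\rceil$. The construction is polynomial, and the size of the algorithm's output decides the formula. ∎
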